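# THE LIMITS OF GAMMA CONCENTRATION FOR SOFT PLANNING WITH STOCHASTIC TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entropy-regularized planning turns estimated rewards into a distribution over trajectories. With Gaussian reward errors and deterministic transitions, the forward Kullback–Leibler (KL) error of this distribution is known to satisfy a Gamma moment-generating-function bound of shape $1/2$ at every noise level. We determine, up to universal constants, how much of this bound survives in finite Markov decision processes with known stochastic transitions. We normalize by the largest variance, over starting states, of the value difference between two policies. This is the known scale when transitions are deterministic. For horizon $H$ and $d$-dimensional noise, the smallest valid Gamma shape has order $L=\min\{H,\sqrt d\}$, and the worst-case normalized variance at noise level $v$ has order $\min\{1+L^2v,1/v\}$. The loss is invisible in the small-noise limit, where shape $4/\pi$ always suffices. The lower bound needs only two actions per state and independent reward errors. The upper bounds rest on a horizon-free Hilbert–Schmidt inequality for vector-valued advantages. For small $\epsilon$ and $\delta$, we also show that the minimax sample size for forward KL error $\epsilon$ at confidence $1-\delta$ scales as $(L+\log(1/\delta))/\epsilon$.

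## 1 INTRODUCTION

Soft Bellman recursions are a standard way to compute randomized policies from rewards (Fox et al., 2016; Geist et al., 2019). Anonymous (2026) recently proved that, under Gaussian score errors, the KL error of a Gibbs distribution has a centered moment-generating function (MGF) bounded by that of a Gamma variable of shape $1/2$. The worst case is the small-noise limit of a binary choice. The result covers deterministic planning at any horizon, because the trajectory law is then a Gibbs distribution.

That paper observes that its KL identity remains true for stochastic transitions, while its concentration argument needs the Gibbs representation. This leaves a question: *Is small noise still the worst case when transitions are random, and if not, how large is the loss?*

Small noise is no longer the worst case, and the loss has order $\min\{H,\sqrt d\}$. Throughout, the model is finite, the transitions are known, and the reward errors are jointly Gaussian. At the policy-difference scale of Section 2, our results are as follows.

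- We determine the worst-case variance at every noise level, and the best Gamma shape, up to universal constants.
- We prove that the small-noise limit always satisfies a Gamma bound of shape $4/\pi$. The growth with $H$ and $d$ is therefore a finite-noise effect.
- We show that, when horizon and dimension are unrestricted, ordinary Lipschitz concentration is exactly optimal at every fixed noise level.
- We derive a KL certificate whose sample cost, for small error and failure probability, no learner can improve by more than a constant factor in the worst case.

## 2 Problem setup: soft planning under Gaussian reward noise

Consider a finite Markov decision process (MDP) with horizon $H$, initial state $s_1$, transition kernel $P$ and temperature $\tau>0$. States at different stages are treated as distinct, and every state is reachable under some policy. Write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$, with all values zero after stage $H$. The soft value and policy are

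$$V(s)=\tau\log\sum_a e^{[r(s,a)+PV(s,a)]/\tau},\qquad \pi_*(a\mid s)=e^{[r(s,a)+PV(s,a)-V(s)]/\tau}.\tag{1}$$

The observed reward is $r(s,a)+\langle\phi(s,a),G\rangle$, with $G\sim N(0,I_d)$. It produces $\widehat V$ and $\widehat\pi$ by the same recursion. Let $Q_*$ and $\widehat Q$ be the two trajectory laws. Summing $\tau\log(\pi_*/\widehat\pi)$ along a trajectory and averaging under $Q_*$ gives

$$B:=\widehat V(s_1)-V(s_1)-\Big\langle\mathbb E_{Q_*}\sum_h\phi(S_h,A_h),G\Big\rangle=\tau D(Q_*\|\widehat Q).\tag{2}$$

**The uncertainty scale.** The alternatives available to a planner are policies. For a state $s$ at stage $h$, let $\mathcal K(s)$ be the set of vectors $\mathbb E^\pi[\sum_{j\ge h}\phi(S_j,A_j)\mid S_h=s]$ over all policies $\pi$. This polytope is the convex hull of the vectors given by deterministic Markov policies. Define

$$\Delta=\max_s\operatorname{diam}\mathcal K(s),\qquad c=\frac{\Delta^2}{4\tau},\qquad v=\frac{\Delta^2}{4\tau^2},\qquad W=\frac Bc.\tag{3}$$

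We assume $\Delta>0$ and call $v$ the *noise level*. Thus $D(Q_*\|\widehat Q)=vW$, and $\Delta^2$ is the largest variance of an estimated value difference between two policies.

Let $\Delta_{\rm traj}$ be the diameter of the feature sums of feasible trajectories, as in Anonymous (2026). Then $\Delta\le\Delta_{\rm traj}$, with equality for deterministic transitions. For stochastic transitions, $\Delta_{\rm traj}$ also counts errors that affect no decision.

Our results track both scales. For $R\in[1,\infty]$, let $\mathcal M(H,d,R)$ be the class of models with horizon at most $H$, noise dimension at most $d$, and $\Delta_{\rm traj}^2\le R\Delta^2$. Put

$$L=\min\{H,\sqrt d,R\}.\tag{4}$$

The choice $R=\infty$ leaves the transitions unrestricted. The symbol $\asymp$ denotes equality up to universal positive factors.

## 3 From the quadratic limit to the optimal Gamma shape

Write $K_W(t)=\log\mathbb Ee^{t(W-\mathbb EW)}$ and $\psi(t)=-t-\log(1-t)$. A Gamma variable of shape $\alpha$ and unit scale has centered log-MGF $\alpha\psi$. For deterministic transitions, Theorem 3.1 of Anonymous (2026) states that

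$$K_W(t)\le\tfrac12\psi(t),\qquad 0\le t<1.\tag{5}$$

### 3.1 The Lipschitz baseline

Normalize the features to $x=2\phi/\Delta$. Let $f(\theta)$ be the soft value of $s_1$ at temperature one for the rewards $r/\tau+\langle x,\theta\rangle$. Then

$$W(g)=v^{-1}\big[f(\sqrt v\,g)-f(0)-\sqrt v\,\langle\nabla f(0),g\rangle\big].\tag{6}$$

The gradient of $f$ is the expected feature sum of a policy, so it ranges over a set of diameter at most two. Hence $\|\nabla W\|\le2/\sqrt v$, and Gaussian concentration gives

$$K_W(t)\le 2t^2/v,\qquad t\in\mathbb R.\tag{7}$$

### 3.2 A horizon-free quadratic limit

Fix a Markov policy. Let $m(s)$ be its expected remaining sum of normalized features, and put $m(s,a)=x(s,a)+Pm(s,a)$. Define the *vector advantage* and its total covariance by

$$u(s,a)=m(s,a)-m(s),\qquad C(s)=\mathbb E\Big[\sum_{j\ge h}u(S_j,A_j)u(S_j,A_j)^\top\,\Big|\,S_h=s\Big].$$

For the soft-optimal policy at parameter $\theta$, we have $\nabla^2f(\theta)=C(s_1)$ (Lemma A.1).

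**Theorem 3.1 (Total advantage covariance).** *For every model in $\mathcal M(H,d,R)$, every Markov policy and every state,*

$$\|C(s)\|_{\rm op}\le1,\qquad \|C(s)\|_{\rm HS}^2\le\frac8\pi,\qquad \operatorname{tr}C(s)\le2L.\tag{8}$$

One balanced binary decision already gives both norms the value one. Adding any number of stages therefore costs at most a factor $\sqrt{8/\pi}<1.6$ in Hilbert–Schmidt norm.

**Corollary 3.2 (Small noise).** *Fix a model, multiply its reward errors by $\eta$, and let $\eta\downarrow0$. Then, for $0\le t<1$,*

$$\lim_{\eta\downarrow0}K_W(t)\le\frac4\pi\psi(t),\qquad \lim_{\eta\downarrow0}\operatorname{Var}(W)\le\frac4\pi.$$

The maximum over states in (3) is needed here. Suppose the only decision is reached with probability $q$ and has two equally rewarded actions with features $\pm1/q$. The diameter at the initial state is two, but the total advantage variance is $1/q$.

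### 3.3 Main result: the finite-noise loss

Let $\alpha_*(H,d,R)$ be the least $\alpha$ for which $K_W\le\alpha\psi$ on $[0,1)$ throughout $\mathcal M(H,d,R)$.

**Theorem 3.3 (Worst-case variance and Gamma shape).** *For all integers $H,d\ge1$, all $R\in[1,\infty]$ and all $v>0$,*

$$\sup\operatorname{Var}(W)\asymp\min\Big\{1+L^2v,\frac1v\Big\},\qquad \alpha_*(H,d,R)\asymp L,\tag{9}$$

*where the supremum is over models in $\mathcal M(H,d,R)$ with noise level $v$. Every such model satisfies $\mathbb EW\le L$ and*

$$K_W(t)\le\min\Big\{\frac4\pi\psi(t)+\frac{18L^2v\,t^2}{1-t},\ \ 2L\psi(t),\ \ \frac{2t^2}v\Big\},\qquad0\le t<1.\tag{10}$$

The variance has three regimes.

| Noise level | Order of the worst-case variance of $W$ |
|---|---|
| $v\le L^{-2}$ | $1$ |
| $L^{-2}\le v\le L^{-1}$ | $L^2v$ |
| $v\ge L^{-1}$ | $1/v$ |

The peak has order $L$, whereas deterministic models have variance at most $1/2$ in all three regimes.

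**Sharpness.** The passage from (7) to (5) is a large gain when $v$ is small. With stochastic transitions, no such gain is possible uniformly in horizon and dimension.

**Proposition 3.4 (The Lipschitz bound is optimal).** *For every fixed $v>0$ there is a sequence of models with noise level $v$, at most two actions per state, and i.i.d. reward errors, along which $K_W(t)\to2t^2/v$ for every real $t$.*

The separation does not depend on our normalization. Fix the dynamics and the error covariance, scale the errors by $\eta$, and consider $\sup_r\operatorname{Var}(B)/\eta^4$. For a Gibbs distribution, (5) and its sharpness say that no positive $\eta$ exceeds the supremum of the small-noise limits over rewards. For our construction, Corollary 3.2 and Theorem 3.3 show that a positive $\eta$ exceeds that supremum by a factor of order at least $L$.

## 4 Why stochastic transitions change the answer

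**Accumulated bias moves an early decision.** The construction starts with a choice between two regions, each with $\ell$ layers of $N$ states. Transitions within a region are uniform. States in the first region have two equally good actions, and states in the second have one. All reward errors are i.i.d. At $\tau=1$,

$$B=\log\big(1-p+pe^{Y+U}\big)-pY,\qquad U=\frac1N\sum_{j=1}^{\ell N}\log\cosh(\sigma Z_j).\tag{11}$$

Here $p$ is the population probability of the first region, the $Z_j$ are independent standard normals, and $Y$ is an independent centered Gaussian.

For $N\ge\ell$, the transitions average out the linear errors. Both $v$ and $\operatorname{Var}(Y)$ then have order $\sigma^2$. The nonnegative terms in $U$ do not cancel, so $U$ has order $\ell v$. At $v=1/\ell$, this bias changes the first decision probability by a constant. Subtracting $pY$ then fails to remove the linear response to $Y$, and $\operatorname{Var}(B)$ has order $v=\ell v^2$. Taking $N=\ell$ uses order $\ell^2$ noise coordinates, which explains the threshold $\sqrt d$.

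**A potential that survives random transitions.** The support function of $\mathcal K(s)$ is an unregularized optimal value, so it satisfies a Bellman inequality. We smooth it and show that every randomized action uses up part of the smoothed value, in proportion to the variance of its advantage. Adapting the smoothing to the matrix $C(s)$ yields the Hilbert–Schmidt bound in (8). This limits the trace to order $\sqrt d$, so no other construction can accumulate bias of a larger order.

**The average gradient.** Given (8), the martingale comparison of Anonymous (2026) yields $\operatorname{Var}(W)\le4/\pi+\|\mathbb E\nabla W\|^2$. All growth in $L$ thus comes from the average gradient. We bound its square by $36L^2v$, and (11) shows that the resulting variance bound has the right order for $v\le1/L$.

## 5 Consequences for planning

### 5.1 Certificates and minimax sample size

**Corollary 5.1 (KL certificate).** *For a model in $\mathcal M(H,d,R)$ and $0<\delta<1$, with probability at least $1-\delta$,*

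$$D(Q_*\|\widehat Q)\le v\Big(\sqrt L+\sqrt{\log(1/\delta)}\Big)^2.\tag{12}$$

*The same statement holds for $D(\widehat Q\|Q_*)$ with $4v$ in place of $v$.*

The term $L$ cannot be removed by debiasing or by any other change of estimator. Suppose a learner knows the whole model except $r$. It observes $n$ independent noisy reward tables, each with noise level $v_0$, and returns a Markov policy with trajectory law $\widetilde Q$. Let $n_*$ be the least $n\ge1$ such that, for every such model in $\mathcal M(H,d,R)$, some learner achieves $\mathbb P\{D(Q_*\|\widetilde Q)>\epsilon\}\le\delta$ for all $r$.

**Theorem 5.2 (Minimax sample size).** *For $0<\epsilon\le1/160$ and $0<\delta\le1/10$,*

$$n_*\asymp\max\Big\{1,\ \frac{v_0\,[L+\log(1/\delta)]}{\epsilon}\Big\}.$$

### 5.2 Comparison with the trajectory scale

Take $R=\Delta_{\rm traj}^2/\Delta^2$ in (10). Convexity gives $R\psi(t)\le\psi(Rt)$. With $c_{\rm traj}=\Delta_{\rm traj}^2/(4\tau)$, we obtain

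$$\log\mathbb Ee^{t(B-\mathbb EB)}\le2\psi(c_{\rm traj}t),\qquad0\le t<1/c_{\rm traj}.\tag{13}$$

A dimension-free Gamma bound therefore survives at this coarser scale, but it can be very conservative. Suppose the errors are independent across stages, states and actions, with variance $\sigma^2$, and all transition probabilities are at most $1/H$. Occupancy vectors are nonnegative and have squared norm at most two, so $\Delta^2\le4\sigma^2$. For $\sigma\le\tau/H$, (10) bounds the standard deviation of the whole trajectory KL by $7\sigma^2/\tau^2$. The corresponding bound from (13) can have order $H\sigma^2/\tau^2$.

## 6 Related work

**Gibbs concentration.** The closest work is Anonymous (2026). We take from it the identity (2), the normalization (6), the heat-equation treatment of the average gradient, and the supermartingale used in Section A.3. Its planning theorem assumes deterministic transitions, so our examples do not contradict it. Götze & Sambale (2020) prove general second-order concentration from Hessian and mean-gradient bounds. Theorem 3.1 and Lemma A.3 supply such bounds for soft planning.

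**Noisy and regularized planning.** Our construction is a layered, entropy-regularized form of maximization bias; see Sutton & Barto (2018, Section 6.7) and Fox et al. (2016). Scalar total-variance arguments are standard in reinforcement learning (Azar et al., 2013). Liu (2026) obtains nearly sharp sample bounds for KL-regularized MDPs, also separating action and transition martingales. That work has known rewards and unknown transitions, and its rates depend on the number of state–action pairs.

**Smoothed support functions.** Gaussian smoothing of support functions, the Hessian formula (16), and the role of the convex conjugate appear in Abernethy et al. (2014). The $\sqrt d$ cost of isotropic smoothing appears in Duchi et al. (2012). Bubeck et al. (2020) use an averaged support function as a budget for chasing nested convex bodies. We combine these ideas with the Bellman inequality and a smoothing adapted to the covariance being bounded.

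## 7 Discussion and conclusion

For soft planning with stochastic transitions, the quadratic approximation can understate the worst-case variance by a factor of order $\min\{H,\sqrt d\}$. At the policy-difference scale, this is also the order of the best Gamma shape. Two numerical constants remain undetermined. The best shape in Corollary 3.2 lies in $[1/2,4/\pi]$, and the best shape in (13) lies in $[1/2,2]$.

## A Proofs of the upper bounds

In this section all polytopes $\mathcal K(s)$ are formed from the normalized features $x$. Their diameters are at most two, so $\|u(s,a)\|\le2$.

### A.1 Derivatives of the soft value

For a Markov policy, put $u_h=u(S_h,A_h)$ and

$$X=\sum_hx(S_h,A_h),\qquad M=\sum_hu_h,\qquad M'=\sum_h\big[m(S_{h+1})-Pm(S_h,A_h)\big].$$

Telescoping gives

$$X-m(s_1)=M+M'.\tag{14}$$

Reveal states and actions alternately. The increments of $M$ are martingale differences at action steps, and those of $M'$ are martingale differences at transition steps. Hence $\mathbb EMM^\top=C(s_1)$ and $\mathbb EM'M^\top=0$. The same holds from any starting state.

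**Lemma A.1 (Derivative identities).** *Under the soft-optimal policy at $\theta$, for every vector $e$,*

$$\nabla f=m(s_1),\qquad\nabla^2f=C(s_1),\qquad\partial_e\operatorname{tr}\nabla^2f=\mathbb E\big[\langle M,e\rangle\|M\|^2\big].$$

**Interpretation.** The action martingale takes the place of the centered feature vector of a Gibbs model.

*Proof.* Differentiating (1) and using backward induction gives $\nabla V_\theta(s)=m(s)$ and $\nabla\log\pi_\theta(a\mid s)=u(s,a)$. Since $P$ does not depend on $\theta$, the gradient of the log-probability of a trajectory is $M$. Thus $\nabla^2f=\mathbb EXM^\top=\mathbb EMM^\top$ by (14). Differentiating again,

$$\partial_e\mathbb E\|M\|^2=\mathbb E\big[\langle M,e\rangle\|M\|^2\big]+2\mathbb E\langle M,\partial_eM\rangle.$$

By (14), $\partial_eM=-\partial_em(s_1)-\partial_eM'$. The first term is deterministic, and the second is a sum of martingale differences at transition steps. Both are orthogonal to $M$. □

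### A.2 The smoothed Bellman potential

Let $h_s(b)=\max_{y\in\mathcal K(s)}\langle b,y\rangle$.

**Lemma A.2 (Potential inequality).** *Let $\xi$ be an integrable centered random vector, and let $F_s(b)=\mathbb Eh_s(b+\xi)$. Suppose $J\succ0$ and each $F_s$ is differentiable, with*

$$F_s(b+y)\le F_s(b)+\langle\nabla F_s(b),y\rangle+\tfrac12y^\top J^{-1}y\quad\text{for all }b,y.$$

*Then $\operatorname{tr}(JC(s))\le2F_s(0)$ for every Markov policy and state.*

**Interpretation.** One smoothed optimal value pays for the advantage variance of all remaining stages.

*Proof.* Put $\Phi_s(b)=F_s(b)-\langle b,m(s)\rangle$. We prove by backward induction that $\Phi_s(b)\ge\frac12\operatorname{tr}(JC(s))$ for every $b$. Both sides vanish after the last stage.

The function $h_s(b)$ is the optimal unregularized value for the reward $\langle b,x\rangle$. Therefore $h_s(b)\ge\langle b,x(s,a)\rangle+\sum_{s'}P(s'\mid s,a)h_{s'}(b)$. Replace $b$ by $b+\xi$, average, and subtract $\langle b,m(s,a)\rangle$. For every $a$ and $b$, this gives

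$$F_s(b)-\langle b,m(s,a)\rangle\ge\sum_{s'}P(s'\mid s,a)\Phi_{s'}(b).\tag{15}$$

Write $\pi_a=\pi(a\mid s)$ and $u_a=u(s,a)$. Set $b_a=b+Ju_a$ and $w=\sum_a\pi_au_a^\top Ju_a$. Since $\sum_a\pi_au_a=0$,

$$\sum_a\pi_aF_s(b_a)\le F_s(b)+\frac w2,\qquad\sum_a\pi_a\langle b_a,m(s,a)\rangle=\langle b,m(s)\rangle+w.$$

Apply (15) at $b_a$ and average over $a$. The induction hypothesis yields

$$\Phi_s(b)\ge\frac w2+\frac12\sum_{a,s'}\pi_aP(s'\mid s,a)\operatorname{tr}(JC(s'))=\frac12\operatorname{tr}(JC(s)).$$

Finally take $b=0$. □

*Proof of Theorem 3.1.* For the operator norm, project all features onto a unit vector $e$. Each projected polytope is an interval, with support function $\mu_sb+\lambda_s|b|$ for some $0\le\lambda_s\le1$. Let $\xi$ be uniform on $[-1,1]$. The derivative of $\mathbb E|b+\xi|$ is one-Lipschitz, and $\mathbb E|\xi|=1/2$. Lemma A.2 with $J=1$ gives $e^\top C(s)e\le1$.

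For the Hilbert–Schmidt norm, fix $\Sigma\succ0$ and take $\xi=\Sigma Z$ with $Z\sim N(0,I_d)$. Differentiating the Gaussian density in $\nabla F_s(b)=\mathbb E\nabla h_s(b+\Sigma Z)$ gives

$$\nabla^2F_s(b)\,\Sigma=\mathbb E\big[\nabla h_s(b+\Sigma Z)Z^\top\big].\tag{16}$$

Let $y,z$ be unit vectors. Since $\nabla h_s\in\mathcal K(s)$ almost everywhere, $\langle y,\nabla h_s\rangle$ lies in an interval of length two. Subtracting its midpoint, we find

$$|y^\top\nabla^2F_s(b)\Sigma z|\le\mathbb E|\langle Z,z\rangle|=\kappa:=\sqrt{2/\pi}.$$

The symmetric matrix $\Sigma^{1/2}\nabla^2F_s\,\Sigma^{1/2}$ is similar to $\nabla^2F_s\,\Sigma$, so its eigenvalues are at most $\kappa$. Hence $\nabla^2F_s\preceq\kappa\Sigma^{-1}$ for all states. Also,

$$F_s(0)=\tfrac12\mathbb E\big[h_s(\Sigma Z)+h_s(-\Sigma Z)\big]\le\mathbb E\|\Sigma Z\|\le\|\Sigma\|_{\rm HS}.$$

Lemma A.2 with $J=\Sigma/\kappa$ gives $\operatorname{tr}(\Sigma C(s))\le2\kappa\|\Sigma\|_{\rm HS}$. For a fixed $s$, take $\Sigma=C(s)+\eta I$ and let $\eta\downarrow0$. This proves $\|C(s)\|_{\rm HS}\le\sqrt{8/\pi}$.

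It follows that $\operatorname{tr}C(s)\le2\sqrt d$. A random vector supported on a set of diameter $a$ has total variance at most $a^2/2$. Applied to each action step, this gives $\operatorname{tr}C(s)\le2H$. The remaining feature sum from a reachable state has diameter at most $2\sqrt R$, so (14) gives $\operatorname{tr}C(s)\le2R$. □

*Proof of Corollary 3.2.* Scaling the errors leaves $f$ unchanged and sends $v$ to zero. By (6) and (8), $W\to\frac12G^\top\nabla^2f(0)G$ pointwise and $0\le W\le\|G\|^2/2$. Let $\lambda_j\in[0,1]$ be the eigenvalues of $\nabla^2f(0)$. Dominated convergence gives

$$K_W(t)\to\tfrac12\sum_j\psi(t\lambda_j)\le\tfrac12\psi(t)\sum_j\lambda_j^2,\qquad\operatorname{Var}(W)\to\tfrac12\sum_j\lambda_j^2.$$

Now use $\sum_j\lambda_j^2\le8/\pi$. □

### A.3 Finite noise

**Lemma A.3 (Average gradient).** *Every model in $\mathcal M(H,d,R)$ satisfies $\|\mathbb E\nabla W\|\le6L\sqrt v$.*

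**Interpretation.** Accumulated bias cannot change the order of the variance bound until $v$ reaches $L^{-2}$.

*Proof.* Fix $\theta$ and put $T=2L\ge2$. By (8), the conditional expectation of $\sum_{h>j}\|u_h\|^2$, given the history through $A_j$, is at most $T$. Consequently,

$$\mathbb E\Big(\sum_h\|u_h\|^2\Big)^2\le4T+2T^2\le4T^2.$$

Let $M_h=\sum_{j\le h}u_j$ and $M_h^*=\max_{j\le h}\|M_j\|^2$, with $M_0=0$. Orthogonality, summation by parts and Doob's inequality give

$$\begin{aligned}\mathbb E\Big(\sum_h\langle M_{h-1},u_h\rangle\Big)^2&\le\mathbb E\sum_hM_{h-1}^*\|u_h\|^2=\mathbb E\sum_j(M_j^*-M_{j-1}^*)\sum_{h>j}\|u_h\|^2\\&\le T\,\mathbb EM_H^*\le4T^2.\end{aligned}$$

Since $\|M\|^2=\sum_h\|u_h\|^2+2\sum_h\langle M_{h-1},u_h\rangle$, we obtain $(\mathbb E\|M\|^4)^{1/2}\le6T$. Lemma A.1, Cauchy–Schwarz and $\|C\|_{\rm op}\le1$ now give $\|\nabla\operatorname{tr}\nabla^2f\|\le12L$ everywhere. The heat equation yields

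$$\mathbb E\nabla W=\frac1{2\sqrt v}\int_0^v\mathbb E\big[(\nabla\operatorname{tr}\nabla^2f)(\sqrt w\,G)\big]\,dw,$$

which proves the claim. □

*Proof of the upper bounds in Theorem 3.3.* The Hessian of $W$ satisfies (8), and $W(0)=0$, $\nabla W(0)=0$. Therefore

$$\mathbb EW=\tfrac12\int_0^1\mathbb E\operatorname{tr}\nabla^2W(\sqrt w\,G)\,dw\le L.$$

The third bound in (10) is (7).

For the first, we use the supermartingale of Anonymous (2026, Lemma A.3) with constant envelopes. Let $(Z_q)_{0\le q\le1}$ be standard Brownian motion. Put

$$g_q=\mathbb E[\nabla W(Z_1)\mid Z_q],\qquad\Gamma_q=\mathbb E[\nabla^2W(Z_1)\mid Z_q],\qquad I_q=\int_0^q\langle g_w,dZ_w\rangle.$$

Then $dg_q=\Gamma_q\,dZ_q$ and $I_1=W(Z_1)-\mathbb EW$. The function $a(w)=t^2w/(1-tw)$ satisfies $a'=(t+a)^2$ and $\int_0^1a=\psi(t)$. By Itô's formula, the process

$$\exp\Big\{tI_q+\tfrac12a(1-q)\|g_q\|^2+\frac4\pi\int_0^{1-q}a(w)\,dw\Big\}$$

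has relative drift

$$\tfrac12\|(tI+a\Gamma_q)g_q\|^2-\tfrac12a'\|g_q\|^2+\tfrac a2\big(\|\Gamma_q\|_{\rm HS}^2-8/\pi\big)\le0,$$

where $a$ and $a'$ are evaluated at $1-q$. It is a positive local supermartingale, hence a supermartingale. Comparing times zero and one gives

$$K_W(t)\le\frac4\pi\psi(t)+\frac{\|\mathbb E\nabla W\|^2t^2}{2(1-t)}.$$

Lemma A.3 completes the first bound.

For the second, write $\nabla W(g)=\bar Cg$, where $\bar C=\int_0^1\nabla^2W(wg)\,dw$. Since $0\preceq\bar C\preceq I$, we have $\|\nabla W(g)\|^2\le\langle g,\nabla W(g)\rangle$. Let $\mathbb E_t$ denote expectation under the Gaussian law tilted by $e^{tW}$. Integration by parts gives

$$\mathbb E_t\|\nabla W\|^2\le\mathbb E_t\langle G,\nabla W\rangle=\mathbb E_t\operatorname{tr}\nabla^2W+t\,\mathbb E_t\|\nabla W\|^2.$$

Thus $\mathbb E_t\|\nabla W\|^2\le2L/(1-t)$. The Gaussian log-Sobolev inequality, applied to $e^{tW/2}$, reads $tK_W'-K_W\le\frac{t^2}2\mathbb E_t\|\nabla W\|^2$. Hence $(K_W/t)'\le L/(1-t)$, and

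$$K_W(t)\le-Lt\log(1-t)=L\sum_{k\ge2}\frac{t^k}{k-1}\le2L\psi(t).$$

This proves (10) and $\alpha_*\le2L$. Expanding (10) at zero gives $\operatorname{Var}(W)\le\min\{4/\pi+36L^2v,\,4/v\}$. □

## B The construction and the lower bounds

### B.1 The two-region model

Take $\tau=1$. The initial state has two actions, with rewards $\log p$ and $\log(1-p)$. They lead to a *free* region and a *forced* region, respectively. Each region has $\ell$ layers of $N$ states. Every transition is uniform on the next layer of the chosen region. A free state has two actions, each with reward $-\log2$. A forced state has one action, with reward zero. All population soft values are zero.

Give the state–action pairs independent $N(0,2\sigma^2)$ errors, and put $\rho=\ell/N$. The horizon is $\ell+1$ and the noise dimension is $2+3\ell N$.

From any state, the occupancy vector of a deterministic Markov policy is nonnegative and has squared norm at most $1+\rho$. Two such vectors are at squared distance at most $2(1+\rho)$. Equality holds at $s_1$ when the first actions differ. Therefore

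$$\Delta^2=4\sigma^2(1+\rho),\qquad c=v=\sigma^2(1+\rho),\qquad\Delta_{\rm traj}^2=4\sigma^2(\ell+1).\tag{17}$$

Write the two errors at free state $j$ as $\zeta_j\pm\sigma Z_j$, where $\zeta_j\sim N(0,\sigma^2)$ and $Z_j\sim N(0,1)$ are independent. The noisy value of this state is $\zeta_j+\log\cosh(\sigma Z_j)$ plus the average noisy value of the next layer.

Let $Y_+$ be the error of the first initial action plus $N^{-1}\sum_j\zeta_j$. Let $Y_-$ be the error of the second initial action plus $N^{-1}$ times the sum of the forced errors. Then

$$\widehat V(s_1)=\log\big(pe^{Y_++U}+(1-p)e^{Y_-}\big),$$

and the linear term in (2) is $pY_++(1-p)Y_-$. This proves (11), with $Y=Y_+-Y_-$ independent of $U$ and $\operatorname{Var}(Y)=\sigma^2(4+3\rho)$.

### B.2 Proof of the lower bounds in Theorem 3.3

First take one stage with $\tau=1$ and two equally rewarded actions whose errors are $\pm\sqrt v\,Z$. This model belongs to every class, and $W=v^{-1}\log\cosh(\sqrt v\,Z)$. Project $W$ onto $Z^2-1$, integrate by parts, and use $\cosh y\le e^{y^2/2}$:

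$$\operatorname{Var}(W)\ge\tfrac12(\mathbb EW'')^2\ge\tfrac12\big(\mathbb Ee^{-vZ^2}\big)^2=\frac1{2(1+2v)}\ge\frac16\min\Big\{1,\frac1v\Big\}.\tag{18}$$

This proves the variance lower bound when $L<3$ or $v>2/7$.

Otherwise use the two-region model with $N=\ell=\lfloor L/3\rfloor$, $p=1/2$ and $\sigma^2=v/2$. We have $\ell+1\le L$ and $2+3\ell^2\le L^2$. By (17), the model lies in $\mathcal M(H,d,R)$ and has noise level $v$. Also, $\operatorname{Var}(Y)=7v/2\le1$.

Projection onto $Y$ and Gaussian integration by parts give

$$\operatorname{Var}(B)\ge\operatorname{Var}(Y)\,(\mathbb E\partial_YB)^2=\frac{7v}2\big(\mathbb E\gamma(U)\big)^2,\qquad\gamma(w)=\tfrac12\mathbb E\tanh\frac{Y+w}2.$$

The function $\gamma$ is increasing and $\gamma(0)=0$. For $0\le w\le1$, the inequality $\operatorname{sech}^2y\ge1-y^2$ gives

$$\gamma'(w)\ge\frac14\Big(1-\frac{\operatorname{Var}(Y)+w^2}4\Big)\ge\frac18.$$

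Thus $\gamma(w)\ge\min\{w,1\}/8$ for $w\ge0$.

The variable $U$ is an average of copies of $\ell\log\cosh(\sigma Z)$. Since $\sigma^2\le1/7$, we have $\log\cosh\sigma\ge\sigma^2/2-\sigma^4/12\ge0.24v$. Concavity of $\min\{\cdot,1\}$ and $\mathbb P\{|Z|\ge1\}>0.31$ yield

$$\mathbb E\min\{U,1\}\ge\mathbb E\min\{\ell\log\cosh(\sigma Z),1\}\ge\tfrac1{14}\min\{\ell v,1\}.$$

Combining these estimates and dividing by $c^2=v^2$,

$$\operatorname{Var}(W)\ge\frac1{3584}\min\Big\{\ell^2v,\frac1v\Big\}.\tag{19}$$

Now $\ell\ge L/6$ and $\min\{1+L^2v,1/v\}\le\min\{1,1/v\}+\min\{L^2v,1/v\}$. The larger of (18) and (19) therefore gives the variance lower bound in (9).

Finally, $K_W\le\alpha\psi$ implies $\operatorname{Var}(W)\le\alpha$. Taking $v=1/L$ shows that $\alpha_*$ is at least a constant multiple of $L$. □

### B.3 Proof of Proposition 3.4

Use the two-region model with $N=\ell^2$ and $\sigma^2=v/(1+1/\ell)$, and let $\ell\to\infty$. Then $\mu_\ell:=\mathbb EU\to\infty$ and $\operatorname{Var}(Y)\to4v$. Since $0\le\log\cosh y\le|y|$, we also have $\operatorname{Var}(U)\le\sigma^2/\ell\to0$.

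Choose $\log(p/(1-p))=-\mu_\ell/2$, so that $p\to0$. Equation (11) becomes

$$B=\log p+U+(1-p)Y+\log\big(1+e^{-\mu_\ell/2-(U-\mu_\ell)-Y}\big).$$

The last term tends to zero in probability. It is at most $\log2+|U-\mu_\ell|+|Y|$, which is bounded in mean square, so it also tends to zero in mean. Hence $\mathbb E|B-\mathbb EB-Y|\to0$, and $W-\mathbb EW$ converges in law to $N(0,4/v)$. By (7) at $2t$, the variables $e^{t(W-\mathbb EW)}$ are uniformly integrable. The MGFs therefore converge. □

## C Proofs for certificates and sample size

*Proof of Corollary 5.1.* By (10), $K_W(t)\le Lt^2/(1-t)$. Put $z=\log(1/\delta)$. Chernoff's inequality at $t=\sqrt z/(\sqrt L+\sqrt z)$ gives

$$\mathbb P\{W-\mathbb EW>2\sqrt{Lz}+z\}\le\delta.$$

Together with $\mathbb EW\le L$, this proves (12).

For the reverse divergence, let $b(\theta)=f(\theta)-f(0)-\langle\nabla f(0),\theta\rangle$ and $\theta=\sqrt v\,G$. Exchange the two rewards in (2). Since $b$ is convex and nonnegative,

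$$D(\widehat Q\|Q_*)=\langle\theta,\nabla b(\theta)\rangle-b(\theta)\le b(2\theta)-2b(\theta)\le b(2\theta).$$

The last quantity is the forward KL error at noise level $4v$. □

*Proof of Theorem 5.2.* Averaging the observations gives noise level $v_0/n$, so (12) proves the upper bound. The lower bound uses the standard two-point and Assouad methods (Tsybakov, 2009).

Consider two actions with equal continuation values and rewards $\pm\theta$, up to a common constant. Let $\theta\in\{-\eta,\eta\}$ with $0<\eta\le1$, and let $\tau=1$. The optimal probability of the first action is $(1+\tanh\theta)/2$. Read a guess for the sign of $\theta$ from the action that the learner prefers, breaking ties arbitrarily. If the guess is wrong, Pinsker's inequality bounds the KL error at that state below by

$$\tfrac12\tanh^2\eta>\eta^2/4.\tag{20}$$

First use the one-stage model of Section B.2, with $\eta=2\sqrt\epsilon$ and a uniformly random sign. Every learner guesses wrongly with probability at least $\mathbb P\{Z>2\sqrt{n\epsilon/v_0}\}$. By (20), this probability must be at most $\delta$. Since $\delta\le1/10$, it follows that $n$ is at least a constant multiple of $v_0\log(1/\delta)/\epsilon$. This suffices when $L<3$.

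For $L\ge3$, use the two-region model with $N=\ell=\lfloor L/3\rfloor$, $p=1/2$ and $\sigma^2=v_0/2$. Give free state $j$ the rewards $\pm\theta_j-\log(2\cosh\eta)$. Here the $\theta_j$ are independent and uniform on $\{-\eta,\eta\}$, with $\eta^2=160\epsilon/\ell\le1$. All soft values remain zero, so $Q_*$ visits each free state with probability $1/(2N)$.

Let $F$ be the fraction of the $\ell N$ signs that are guessed wrongly. If $F\ge1/20$, the KL chain rule and (20) give

$$D(Q_*\|\widetilde Q)>\ell\eta^2F/8\ge\epsilon.$$

Suppose $n\le v_0\ell/(320\epsilon)$. Then $\eta\le\sigma/\sqrt n$. Only the observed reward differences at state $j$ carry information about $\theta_j$, so each guess is wrong with probability at least $\mathbb P\{Z>1\}>0.15$. Consequently,

$$\mathbb P\{F\ge1/20\}\ge\mathbb EF-1/20>1/10\ge\delta.$$

The learner therefore fails for some fixed reward table. Hence $n_*>v_0\ell/(320\epsilon)\ge v_0L/(1920\epsilon)$. The larger of the two lower bounds proves the theorem. □
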